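# Minimax rates for forecasting GDP from temporally aggregated nonlinear autoregressions

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately a nonlinear economy can be forecast from $n$ quarters of mixed-frequency data. The monthly state follows a stationary first-order vector autoregression with a stable linear part, a bounded nonlinear part of Hölder smoothness $p$, and non-degenerate Gaussian noise. We observe $r$ coordinates every month, and $s\ge1$ coordinates, including GDP, only through their sums over blocks of $q$ months. The minimax excess risk of a density forecast has order $n^{-Q}$, up to a logarithm in one boundary case, where
$$Q=\min\Big\{\frac{2p}{2p+r},\ 1-\frac{r+s}{r+q(2p+s)}\Big\}.$$
Point forecasts of GDP have the same exponent, with at most one further logarithm. If only quarterly sums are used, the excess risk is $o(n^{-2/3})$ for every fixed number of series and every $p>0$. In this model, temporal aggregation therefore removes the curse of dimensionality from the rate. The optimal forecast that we construct is not computationally efficient.

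**Keywords:** Forecast - GDP - Temporal aggregation - Mixed frequency - Nonlinear VAR - Bridge equations - Minimax rate.

**JEL:** C14 - C32 - C53.

## 1 Introduction

GDP is a flow. It is produced continuously and published as a quarterly total, while most indicators used to predict it are monthly. A forecaster must decide whether to impose a parametric form on the dynamics, and at which frequency to use each series.

Guégan and Rakotomarolahy (2010) take the non-parametric route. They forecast monthly indicators by nearest neighbors, aggregate the forecasts, and insert them in the bridge equations of Diron (2008). Their theory concerns the monthly step, for which they state the mean squared error $n^{-2p/(2p+d)}$ in dimension $d$. This is the optimal rate of non-parametric regression (Stone, 1982), and it is very slow for a system of a dozen series. The use of aggregated monthly indicators to match quarterly GDP is the first of their open questions.

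We study the statistical side of that question: what is the best possible rate for the quarterly forecast? One might expect aggregation to make matters worse, since it hides the state and gives the observed process an infinite memory. We prove the opposite for nonlinear vector autoregressions with Gaussian noise and a bounded Hölder nonlinearity. With $s$ quarterly flows and no monthly series, the optimal exponent is
$$1-\frac{s}{3(2p+s)}\quad\text{instead of}\quad 1-\frac{s}{2p+s}.$$
It always exceeds $2/3$, without any additivity, sparsity or factor structure. We also find the exponent for every mixture of monthly and quarterly series.

For linear models, temporal aggregation is well understood: see Amemiya and Wu (1972), Tiao (1972), Lütkepohl (1987) and, for the estimation error, Grigoryeva and Ortega (2012). Granger and Lee (1999) study how aggregation weakens nonlinearity. The mixed-frequency VAR of Schorfheide and Song (2015) has a non-parametric version due to Huber et al. (2023), which is the closest model to ours. Other flexible mixed-frequency forecasts use Gaussian processes (Hauzenberger et al., 2024) or neural networks (Wang, Zhu and Li, 2026). To our knowledge, no minimax rate has been obtained for an aggregated nonlinear autoregression.

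Without aggregation, nonlinear autoregression has the rates of regression (Hoffmann, 1999), and faster rates come from structural restrictions (Phandoidaen and Richter, 2020). Han, Jiang and Wu (2024) obtain optimal prediction risks for hidden Markov models with finitely many states. It is also known that the density of a sum can be estimated unusually fast when the summands are observed (Frees, 1994; Schick and Wefelmeyer, 2004). Here the summands are hidden and dependent.

Several of our tools are borrowed. The passage from metric entropy to a forecast is that of Yang and Barron (1999), adapted to infinite memory by Han, Jiang and Wu (2024). The entropy count uses nonlinear approximation in the tradition of Birman and Solomjak (1967). The lower bound uses Prouhet–Thue–Morse signs and a form of Fano's inequality found in Duchi and Wainwright (2013). The new ingredients are a representation of the quarterly transition law by convolutions, the entropy of these convolutions at mixed frequencies, and a family of economies showing that the resulting rate is optimal.

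Section 2 states the result. Section 3 applies it to GDP forecasting, Section 4 lists what remains open, and Section 5 contains the proofs.

## 2 Theoretical result

The monthly state $X_t\in\mathbb R^d$ follows
$$X_{t+1}=AX_t+m(X_t,U_{t+1})+\varepsilon_{t+1}.\tag{2.1}$$
The $\varepsilon_t$ are $\mathcal N(0,\Sigma)$, the $U_t$ are uniform on $[0,1]$, and all these variables are independent. The function $m$ is measurable. Its second argument is optional, and allows bounded shocks whose law depends on the state.

Fix $p>0$ and $B\ge2$. Let $\mathcal M$ be the set of $\theta=(A,\Sigma,m)$ such that:

(i) $\|A^k\|\le B(1-1/B)^k$ for all $k\ge0$;

(ii) the eigenvalues of $\Sigma$ lie in $[1/B,B]$;

(iii) $\|m(\cdot,U)\|_{C^p(\mathbb R^d)}\le B$ for every value of $U$.

The norm in (iii) bounds the function, its derivatives up to order $\lceil p\rceil-1$, and the Hölder constant of order $p-\lceil p\rceil+1$ of the highest ones. Let $\mathcal M_0$ be the subclass with $A=0$. The chain (2.1) has a positive transition density and a geometric drift, and we take its stationary version.

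A *quarter* consists of $q\ge1$ months. The first $r\ge0$ coordinates of $X_t$ are observed monthly. The next $s\ge1$ are observed only through their sum over the quarter. Any remaining coordinates are latent. Let $Y_j\in\mathbb R^{qr+s}$ collect the observations of quarter $j$, and let $G_j$, which we call GDP, be the first of the $s$ sums.

A forecast is a function of $Y_1,\dots,Y_n$. We compare it with an oracle who knows $\theta$ and the whole past $Y_{\le n}$:
$$R_n^{\rm den}(\mathcal M)=\inf_{\hat f}\sup_{\theta\in\mathcal M}E\,\mathrm{KL}\big(P_\theta(Y_{n+1}\in\cdot\mid Y_{\le n})\,\big\|\,\hat f\big),$$
$$R_n^{\rm pt}(\mathcal M)=\inf_{\hat G}\sup_{\theta\in\mathcal M}E\big(\hat G-E_\theta[G_{n+1}\mid Y_{\le n}]\big)^2.$$
These are the excess logarithmic score and the excess mean squared forecast error.

**Theorem 2.1.** *Let*
$$Q=\min\Big\{\frac{2p}{2p+r},\ 1-\frac{r+s}{r+q(2p+s)}\Big\}.\tag{2.2}$$
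*Put $\ell_n=\log n$ if the two terms are equal, and $\ell_n=1$ otherwise. There are positive constants $c,C$, depending only on $(d,r,s,q,p,B)$, such that for all large $n$,*
$$c\,n^{-Q}\le R_n^{\rm den}(\mathcal M)\le C\ell_n n^{-Q},$$
$$c\,n^{-Q}\le R_n^{\rm pt}(\mathcal M_0)\le C\ell_n n^{-Q},$$
$$c\,n^{-Q}\le R_n^{\rm pt}(\mathcal M)\le C\ell_n n^{-Q}\log n.$$
*The lower bounds already hold when $A=0$, $\Sigma=I$ and $m$ does not depend on $U$.*

Four comments help to read the theorem.

1. For $q=1$ we recover the classical exponent $2p/(2p+r+s)$.

2. For $r=0$ we have $Q=1-s/(q(2p+s))>1-1/q$. The excess risk is thus $o(n^{-2/3})$ for quarterly sums and $o(n^{-11/12})$ for annual sums, whatever $s$ and $p$. The constants do depend on the dimension.

3. The first term of (2.2) is the minimum exactly when $2ps\le(q-1)r(2p+s)$. If $(q-1)r\ge2p$, any number of quarterly flows can be added without changing $Q$.

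4. The gain is not only a gain in smoothness, which would still leave an exponent tending to zero with $s$. An oscillation of $m$ is visible in the quarterly sum only if all $q$ months carry the same frequency, so $q$ Fourier coefficients get multiplied. Products of $q$ square-summable sequences lie in $\ell^{2/q}$, and have few large entries in any dimension.

The upper bounds extend to longer horizons and to incomplete recent data.

**Corollary 2.1.** *Fix $h\ge1$, and suppose that a fixed subset of the entries of $(Y_{n+1},\dots,Y_{n+h})$ has also been released, to both the forecaster and the oracle. Uniformly over $\mathcal M$, the other entries have a joint density forecast with excess risk $O(\ell_n n^{-Q})$, and $G_{n+h}$ has a point forecast with excess risk $O(\ell_n n^{-Q}\log n)$. One density forecast achieves its bound simultaneously for all $d$, all rational $p$ and all integer $B$.*

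## 3 Forecasting GDP with bridge equations

The upper bounds apply to two specifications used in practice, once $B$ is large enough.

*Bridge equations.* Let the indicators follow (2.1), and let unobserved monthly GDP be a linear combination of the current indicators plus independent Gaussian noise. The enlarged vector again follows (2.1). Summing over the quarter gives a bridge equation between GDP and the aggregated indicators. Corollary 2.1 then covers nowcasting with publication delays.

*Several lags.* Consider
$$X_{t+1}=\sum_{i=0}^{k-1}\big(A_iX_{t-i}+m_i(X_{t-i})\big)+\varepsilon_{t+1},$$
with a stable linear part and $m_i\in C^p$. Put $H^0=X$, $H^k=0$ and
$$H^i_{t+1}=A_iX_t+m_i(X_t)+H^{i+1}_t+\varepsilon^i_{t+1},\qquad 0\le i<k,$$
with independent $\mathcal N(0,\Sigma/k)$ noises. This is a system (2.1) with latent coordinates $H^1,\dots,H^{k-1}$, and $H^0$ has the required law. Additive lags therefore do not lower the exponent.

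Table 1 evaluates (2.2) for GDP and thirteen indicators, the size of the system in Guégan and Rakotomarolahy (2010).

| Use of the indicators | $r$ | $s$ | $Q$ |
|---|---|---|---|
| All monthly | 13 | 1 | $4/17\approx0.24$ |
| Four monthly, nine aggregated | 4 | 10 | $1/2$ |
| Two monthly, eleven aggregated | 2 | 12 | $2/3$ |
| One monthly, twelve aggregated | 1 | 13 | $19/26\approx0.73$ |
| All aggregated | 0 | 14 | $20/27\approx0.74$ |
| None observed | 0 | 1 | $14/15\approx0.93$ |

Table 1: Minimax exponents for $q=3$ and $p=2$.

Each row is measured against its own oracle, and monthly data can only improve the oracle. The table therefore gives the cost of learning the dynamics, which must be weighed against the information lost by aggregating. In this example, keeping one indicator monthly costs very little in the exponent, while keeping all of them divides it by about three.

## 4 Conclusion

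For the class (i)–(iii), formula (2.2) gives the optimal forecasting exponent under every split of the series into monthly observations, quarterly sums and latent variables. With quarterly sums alone, it stays above $2/3$ in every dimension.

Three questions remain. Our forecast averages over a very large finite set of models, and we do not know whether a fast algorithm attains the rate. We do not treat arbitrary interactions between several lags. Nor do we treat overlapping aggregation weights, such as those of Mariano and Murasawa (2003) for growth rates.

## 5 Proofs of Theorem 2.1 and Corollary 2.1

Constants $c,C$ may change from line to line, and $\|\cdot\|$ is the Lebesgue $L^2$ norm. Put
$$\alpha=2p+s,\qquad p_*=qp+\frac{(q-1)s}{2},\qquad \beta=\max\Big\{\frac rp,\frac{r+s}{p_*}\Big\}.$$
Then $Q=2/(2+\beta)$. The *boundary case* is $r/p=(r+s)/p_*$.

### 5.1 Two preliminary lemmas

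Let $\mathcal C$ be the set of functions
$$F(u_1,\dots,u_q,v)=\big[g_1(u_1,\cdot)*\cdots*g_q(u_q,\cdot)\big](v),\qquad u_i\in\mathbb R^r,\ v\in\mathbb R^s,$$
where the complex functions $g_i$ vanish outside $[-1,1]^{r+s}$ and have $C^p$ norm at most one.

**Lemma 5.1.** *For all $\delta>0$, the logarithm of the $\delta$-covering number of $\mathcal C$ in $L^2$ is at most $C\delta^{-\beta}$. In the boundary case this bound is multiplied by $\log^{1+\beta/2}(2+1/\delta)$.*

*Proof.* Since $\mathcal C$ is bounded, it suffices to build a $C\delta$-net for $\delta\le1$. Regard all functions as periodic with period $2q+2$. Then $\hat F(k_1,\dots,k_q,\omega)$ is a constant times $\prod_i\hat g_i(k_i,\omega)$. Jackson's theorem gives
$$\sum_{|k|+|\omega|\ge R}|\hat g_i(k,\omega)|^2\le C(1+R)^{-2p}.\tag{5.1}$$
Let $\mathcal E(\omega)=\sum_{i,k}|\hat g_i(k,\omega)|^2$. For $J=1,2,4,\dots$, let $\Omega_J$ be the set of $\omega$ for which $J$ is the least power of two with $\mathcal E(\omega)>J^{-\alpha}$. On $\Omega_J$ we have $\mathcal E\le CJ^{-\alpha}$. By (5.1),
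$$\#\{\omega\in\Omega_J:|\omega|\ge R\}\le CJ^\alpha R^{-2p},\qquad\text{hence}\qquad|\Omega_J|\le CJ^s.\tag{5.2}$$
Let $J_*$ be the least power of two with $J_*^{-p_*}\le\delta$. Discarding the levels $J>J_*$ gives a squared error of at most $C\sum_{J>J_*}J^{s-q\alpha}\le C\delta^2$, because $q\alpha-s=2p_*$.

We first count the possible sets $\Omega_J$. The shell $2^iJ\le|\omega|<2^{i+1}J$ has at most $C2^{is}J^s$ points, of which at most $C2^{-2pi}J^s$ belong to $\Omega_J$. A set of $N$ points has at most $(eN/t)^t$ subsets of size at most $t\le N$. So the logarithm of the number of possible $\Omega_J$ is at most
$$CJ^s\Big(1+\sum_{i\ge0}(i+1)2^{-2pi}\Big)\le CJ^s.$$
Summing over $J\le J_*$ gives $CJ_*^s\le C\delta^{-\beta}$.

Given $\Omega_J$, approximate each array $(\hat g_i(k,\omega))_{k\in\mathbb Z^r,\,\omega\in\Omega_J}$ in $\ell^2$ within
$$\delta_J=\delta\,t_J\,J^{(q-1)\alpha/2},\qquad\text{where }\sum_{J\le J_*}t_J^2\le C.$$
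By projecting on a convex set, we may assume that for each $\omega$ the approximating column has norm at most $CJ^{-\alpha/2}$. Replacing the $q$ factors one at a time, the error in $\hat F$ on $\Omega_J$ is at most $C\delta t_J$. The total error is thus at most $C\delta$.

If $r=0$, the array lies in a ball of radius $CJ^{-p}$ and dimension at most $CJ^s$. Take $t_J=J/J_*$. Since $J^{-p}/\delta_J\le C(J_*/J)^{p_*+1}$, the total entropy is at most
$$C\sum_{J\le J_*}J^s\big(1+\log(J_*/J)\big)\le CJ_*^s.$$

If $r\ge1$, a level with $\delta_J\ge1$ can be approximated by zero, with error at most $C\delta_J$. For the other levels, split $k$ into dyadic shells $i=0,\dots,I$, with $2^{-Ip}\asymp\delta_J$, and discard the rest. By (5.1), shell $i$ lies in a ball of radius $C2^{-ip}$ and dimension at most $CJ^s2^{ir}$. Cover it with accuracy $\delta_J2^{i-I}$. The entropy of level $J$ is at most
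$$CJ^s\sum_{i\le I}2^{ir}(I-i+1)\le CJ^s\delta_J^{-r/p}.$$
The total is therefore at most
$$C\delta^{-r/p}\sum_{J\le J_*}t_J^{-r/p}J^\gamma,\qquad \gamma=s-\frac{(q-1)\alpha r}{2p}=p_*\Big(\frac{r+s}{p_*}-\frac rp\Big).$$
If $\gamma>0$, take $t_J=(J/J_*)^t$ with $t>0$ small, which gives $C\delta^{-(r+s)/p_*}$. If $\gamma<0$, take $t_J=J^{-t}$, which gives $C\delta^{-r/p}$. If $\gamma=0$, take $t_J=(1+\log J_*)^{-1/2}$, which gives the logarithmic factor. ∎

We now remove the infinite memory by revealing half of one noise term per quarter. Write $\varepsilon_{qj+1}=\varepsilon'_j+\varepsilon''_j$ with independent $\mathcal N(0,\Sigma/2)$ terms, and put
$$Z_j=AX_{qj}+m(X_{qj},U_{qj+1})+\varepsilon'_j,\qquad\text{so that }X_{qj+1}=Z_j+\varepsilon''_j.$$
Given $Z_{j-1}=z$ and the earlier variables, $(Y_j,Z_j)$ has a density $K_\theta(z;y,z')$ depending only on $z$.

To describe it, let $x=(x_1,\dots,x_q)$ be the states in the quarter, and put $x_{q+1}=z'$. Let $\Sigma_i=\Sigma$ for $0<i<q$ and $\Sigma_0=\Sigma_q=\Sigma/2$. Define
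$$\zeta_0=\Sigma_0^{-1/2}(x_1-z),\qquad \zeta_i=\Sigma_i^{-1/2}(x_{i+1}-Ax_i)\quad(1\le i\le q),$$
$$\Gamma(z,x,z';\mu)=c_\Sigma\exp\Big(-\tfrac12|\zeta_0|^2-\tfrac12\sum_{i=1}^q|\zeta_i-\Sigma_i^{-1/2}\mu_i|^2\Big),$$
where $c_\Sigma$ is the Gaussian normalizing constant. With independent uniform variables $U_1,\dots,U_q$,
$$K_\theta(z;y,z')=\int_{x\mapsto y}E\,\Gamma\big(z,x,z';m(x_1,U_1),\dots,m(x_q,U_q)\big).\tag{5.3}$$
The integral runs over the states $x$ that produce the observation $y$.

For fixed $z$, the map $(x,z')\mapsto\zeta$ is an affine bijection. Decompose $\zeta=\bar\zeta+\zeta^\perp$ orthogonally, where $\zeta^\perp$ lies in the subspace along which $(y,z')$ is constant. Then $\bar\zeta$ is a linear function of $(z,y,z')$, and (5.3) is an integral over $\zeta^\perp$.

**Lemma 5.2.** *There is $\kappa\in(0,1/4]$ such that the following hold uniformly over $\mathcal M$, with $w=\exp(-\kappa|z|^2+\frac38|\bar\zeta|^2)$.*

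*(a) We have $ce^{-3|\bar\zeta|^2/4}\le K_\theta\le C$, and $Z_0$ has density at most $Ce^{-2\kappa|z|^2}$.*

*(b) If $\theta_1,\theta_2$ have the same $(A,\Sigma)$, and $w$ is built from this pair, then for every $\theta$,*
$$E_\theta\,\chi^2\big(K_{\theta_1}(Z_0)\,\|\,K_{\theta_2}(Z_0)\big)\le C\|w(K_{\theta_1}-K_{\theta_2})\|^2.$$

*(c) For bounded $\mu$, each derivative of $w\Gamma$ is bounded by $Ce^{-c(|z|^2+|x|^2+|z'|^2)}$.*

*(d) Let $P^0_{\theta'}$ be the law of $(Y_1,\dots,Y_N)$ under $\theta'$ when $Z_0=0$. Then*
$$E_\theta\,\mathrm{KL}\big(P_\theta(Y_1,\dots,Y_N\mid Y_{\le0})\,\|\,P^0_{\theta'}\big)\le C+N\,E_\theta\,\mathrm{KL}\big(K_\theta(Z_0)\,\|\,K_{\theta'}(Z_0)\big).$$

*Proof.* The pairs $(A,\Sigma)$ range over a compact set, which makes the constants uniform. For bounded $\mu$, the function $\Gamma$ lies between constant multiples of $\exp(-|\zeta|^2/2\mp C|\zeta|)$. Integrating over $\zeta^\perp$ gives the bounds on $K_\theta$.

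By (i) and (iii), $X_0$ is a Gaussian vector of bounded covariance plus a bounded vector. So $Z_0$ is the sum of a sub-Gaussian vector and the independent vector $\varepsilon_0'$. This proves (a), and (b) follows from (a).

For (c), the quadratic part of $\log(w\Gamma)$ in $(z,x,z')$ is at most $-\kappa|z|^2-|\zeta|^2/8$.

For (d), use convexity to condition on $Z_0$, and data processing to include $Z_1,\dots,Z_N$. Then apply the chain rule. By (a), the first transition contributes at most $C\,E(1+|Y_1|^2+|Z_1|^2)\le C$. ∎

### 5.2 Upper bounds

*Step 1: the kernel is a sum of convolutions.* Fix $(A,\Sigma)$. Multiply $w\Gamma$ by a smooth compactly supported cutoff in $\mu$, equal to one on the range allowed by (iii). By Lemma 5.2(c), the result $\Theta$ is a Schwartz function of $\mathbf x=(z,x,z',\mu)$, with uniformly bounded seminorms.

Take a smooth tensor product $\varpi$, supported in the cube with sides $[-1,1]$, such that $\sum_k\varpi(\mathbf x-k)^2=1$, where $k$ runs over the integer vectors. Expand $\Theta\varpi(\cdot-k)$ in a Fourier series on the cube of side $2\pi$ centered at $k$, and multiply by $\varpi(\cdot-k)$. This gives
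$$\Theta(\mathbf x)=\sum_{k,l}c_{k,l}\,\varpi(\mathbf x-k)e^{\mathrm il\cdot\mathbf x},$$
where $c_{k,l}$ decreases faster than any power of $|k|+|l|$.

Each term is a product $h_0(z,z')\prod_ih_i(x_i,\mu_i)$. Insert it in (5.3), noting that $w$ is constant on the domain of integration. The expectation factorizes because the $U_i$ are independent.

Integrating $Eh_i(x_i,m(x_i,U_i))$ over the latent coordinates gives a function on $\mathbb R^{r+s}$. It is supported in a translate of $[-1,1]^{r+s}$ and has $C^p$ norm at most $C(1+|l|)^{\lceil p\rceil}$. The remaining integral is a convolution in the flow coordinates. Hence
$$wK_\theta(z;y,z')=\sum_{\nu=(k,l)}\gamma_\nu\,h_\nu(z,z')\,F_{\nu,\theta}(y-y_\nu),\qquad F_{\nu,\theta}\in\mathcal C.\tag{5.4}$$
Here $\gamma_\nu>0$ decreases faster than any power, $\|h_\nu\|\le C$, and $\gamma_\nu,h_\nu,y_\nu$ do not depend on $m$.

*Step 2: a finite set of models.* Put $\delta^2=\ell_nn^{-Q}$. Cover the $\nu$-th copy of $\mathcal C$ with accuracy $\delta\gamma_\nu^{-1/2}$. The total error in (5.4) is at most $C\delta\sum\gamma_\nu^{1/2}\le C\delta$. Since $\sum\gamma_\nu^{\beta/2}<\infty$, Lemma 5.1 bounds the total entropy by $Cn\delta^2$, including in the boundary case. After doubling the radius, we may take the centers to be of the form $wK_{(A,\Sigma,m')}$ with $m'$ satisfying (iii).

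Do this for every pair $(A',\Sigma')$ in a $1/n$-net of the admissible pairs. We obtain a set $\mathcal M_n\subset\mathcal M$ with $\log|\mathcal M_n|\le Cn\delta^2$.

Given $\theta=(A,\Sigma,m)$, let $\theta_1=(A',\Sigma',m)$ with $(A',\Sigma')$ the nearest pair. Let $\theta'\in\mathcal M_n$ be the center for $\theta_1$. Revealing $x$ and the $U_i$ reduces the comparison of $\theta$ and $\theta_1$ to Gaussian divergences, and gives
$$\mathrm{KL}(K_\theta(z)\|K_{\theta_1}(z))\le C(1+|z|^2)/n^2.$$
The variational inequality $E_Pf\le\mathrm{KL}(P\|P_1)+\log E_{P_1}e^f$, applied to $f=\log(P_1/P_2)$, yields
$$\mathrm{KL}(P\|P_2)\le2\,\mathrm{KL}(P\|P_1)+\chi^2(P_1\|P_2).$$
Together with Lemma 5.2(b), this shows that
$$E_\theta\,\mathrm{KL}\big(K_\theta(Z_0)\,\|\,K_{\theta'}(Z_0)\big)\le C\delta^2.\tag{5.5}$$

*Step 3: the density forecast.* Let $\bar P$ be the uniform mixture of the laws $P^0_{\theta'}$, $\theta'\in\mathcal M_n$. Put
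$$D_t=E_\theta\,\mathrm{KL}\big(P_\theta(Y_{t+1}\mid Y_{\le t})\,\|\,\bar P(Y_{t+1}\mid Y_1,\dots,Y_t)\big).$$
Since $\bar P\ge P^0_{\theta'}/|\mathcal M_n|$, the chain rule, Lemma 5.2(d) and (5.5) give
$$\sum_{t<N}D_t\le\log|\mathcal M_n|+C+CN\delta^2\le C(n+N)\delta^2.\tag{5.6}$$
For $t=0,\dots,n$, apply the predictive density $\bar P(Y_{t+1}\mid Y_1,\dots,Y_t)$ to the last $t$ observations $Y_{n-t+1},\dots,Y_n$. Let $\hat f$ be the average of these $n+1$ densities. By stationarity and convexity, its risk is at most $(n+1)^{-1}\sum_{t\le n}D_t\le C\delta^2$.

*Step 4: the point forecast.* For densities $f,f'$ and any function $\varphi$, the Cauchy–Schwarz inequality gives
$$\Big(\int\varphi\,(f-f')\Big)^2\le2\big\|\sqrt f-\sqrt{f'}\big\|^2\int\varphi^2(f+f').\tag{5.7}$$
Moreover, $\|\sqrt f-\sqrt{f'}\|^2\le\mathrm{KL}(f\|f')$.

For $\mathcal M_0$, build $\mathcal M_n$ with $A'=0$. Next quarter's GDP is then a bounded variable plus Gaussian noise independent of the observed past. Its second moment is therefore bounded, both under the true predictive law and under $\hat f$. By (5.7), its mean under $\hat f$ has excess risk at most $C\delta^2$.

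For $\mathcal M$, let $\varphi$ be GDP truncated at $\pm C\sqrt{\log n}$, and take $\hat G=\int\varphi\hat f$. Since $G_{n+1}$ is uniformly sub-Gaussian, the truncation costs $O(1/n)$. Inequality (5.7) then gives $C\delta^2\log n$. ∎

### 5.3 Lower bounds

Take $A=0$ and $\Sigma=I$. Let the latent coordinates be pure noise, so that we may assume $d=r+s$. Write a state as $(u,v)\in\mathbb R^r\times\mathbb R^s$. Take $m=g(u,v)e_G$, where $e_G$ is the unit vector of the GDP coordinate, the first coordinate of $v$. A subscript $G$ denotes that coordinate. From now on the $\mu_i$ are scalars.

It suffices to treat point forecasts. Indeed, the true predictive density of GDP lies in the set of densities with second moment at most a fixed constant. Given a density forecast, choose from a countable dense subset of this set an element whose Hellinger distance to the GDP marginal of the forecast is within $1/n$ of the infimum. By the triangle inequality and (5.7), its mean has excess risk at most $C$ times the risk of the density forecast, plus $Cn^{-2}$.

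**The first term of (2.2).** Let $r\ge1$ and let $g$ depend on $u$ only. The monthly indicators $u_t$ are then independent with standard Gaussian law $\phi$, and
$$E[G_{n+1}\mid Y_{\le n}]=(\mathcal Tg)(u_{qn}),\qquad \mathcal Tg=g+(q-1)\int g\,d\phi.$$
The sample is a function of the $qn$ regression pairs $(u_t,\,g(u_t)+\text{noise})$, $0\le t<qn$, of the independent point $u_{qn}$, and of irrelevant noise. A forecast thus defines an estimator of $\mathcal Tg$ in $L^2(\phi)$, and $\mathcal T^{-1}$ has norm at most one.

Consider regression on a $C^p$ ball in dimension $r$, with Gaussian errors and a design density bounded above and below on a cube. The minimax squared $L^2$ risk on that cube is at least $cn^{-2p/(2p+r)}$ (Stone, 1982). This gives the first bound.

**The second term of (2.2).** We show that the risk is at least $cn^{-2p_*/(2p_*+r+s)}$.

*Step 1: a family of economies.* Fix an integer $M>p_*$ with $2^M\ge2\pi s$. Let $L$ be a large integer, let $J$ be a multiple of $2^M$, and put $J'=J/2^M$. Constants below do not depend on $L$ or $J$. The symbol $o(1)$ refers to $J\to\infty$ with $L$ fixed.

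Let $\psi(u,v)=\psi_1(u)\psi_2(v)$ be smooth, non-negative, non-zero and $2\pi$-periodic, and let it vanish near the boundary of $[0,2\pi]^{r+s}$. Require $\psi_1\ge1$ on $[\pi/2,3\pi/2]^r$, with $\psi_1=1$ if $r=0$.

Cut $\mathbb R^{r+s}$ into cells of side $2\pi/(LJ)$, indexed periodically by $(a,b)\in\mathbb Z_J^r\times\mathbb Z_J^s$. Write $b_1=2^Mb'+b''$ with $0\le b''<2^M$. On cell $(a,b)$ put
$$\sigma=(-1)^{\text{sum of the binary digits of }b''}\;\xi(a;b',b_2,\dots,b_s).$$
The $N=J^{r+s}/2^M$ variables $\xi$ are independent uniform signs. Set
$$g=\tau\,\sigma(u,v)\,\psi(LJu,LJv),\qquad\tau=c_0(LJ)^{-p},\qquad\Delta^2=\tau^{2q}J^{-(q-1)s}.$$
Condition (iii) holds when $c_0$ is small. For fixed $L$ we have $\Delta\asymp J^{-p_*}$, so $J^{-M}=o(\Delta)$.

For $k\in\mathbb Z^s$, define
$$\hat\xi_a(k)=(J^s/2^M)^{-1/2}\sum_{b',b_2,\dots,b_s}\xi(a;b',b_2,\dots,b_s)\,e^{-2\pi\mathrm i(k_1b'/J'+\sum_{l\ge2}k_lb_l/J)},$$
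and let $T(t)=\prod_{i=0}^{M-1}(1-e^{-2\pi\mathrm i2^it})$. For $u$ in cell $a$, the Fourier coefficients in $v$, with respect to $e^{\mathrm iLk\cdot v}$, are
$$\hat\sigma(u,k)=\hat{\mathbf 1}(k/J)\,T(k_1/J)\,2^{-M/2}J^{-s/2}\,\hat\xi_a(k),$$
$$\hat g(u,k)=\tau\,\psi_1(LJu)\,\hat\psi_2(k/J)\,T(k_1/J)\,2^{-M/2}J^{-s/2}\,\hat\xi_a(k).\tag{5.8}$$
Here $\hat\psi_2(t)$ is the average of $\psi_2(\vartheta)e^{-\mathrm it\cdot\vartheta}$ over $[0,2\pi]^s$, and $\hat{\mathbf 1}$ is the same average with $\psi_2$ replaced by one. Both are bounded by $C\prod_l\min(1,|t_l|^{-1})$.

The function $T$ vanishes to order $M$ at the integers. Together with Khintchine's inequality, this gives
$$|\hat\sigma(u,k)|\le C\Big(\frac{\operatorname{dist}(k_1,J\mathbb Z)}{J}\Big)^M,\qquad \sum_kE\big(\tau^{2q}|\hat\sigma(u,k)|^{2q}+|\hat g(u,k)|^{2q}\big)\le C\Delta^2.\tag{5.9}$$

*Step 2: expansion of the kernel.* Write $y=(u_1,\dots,u_q,v)$. Let $\Theta(v_1,\dots,v_q)$ be a Schwartz function, and let $f_1,\dots,f_q$ be bounded and $2\pi/L$-periodic. Expanding the $f_i$ in Fourier series gives
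$$\int_{\sum v_i=v}\Theta\prod_if_i(v_i)=\sum_{j}\Theta_j(v)\sum_k\prod_i\hat f_i(k+j_i)\,e^{\mathrm iLk\cdot v},\tag{5.10}$$
where $j=(0,j_2,\dots,j_q)$ and $\Theta_j(v)=\int_{\sum v_i=v}\Theta\,e^{\mathrm iL\sum j_i\cdot v_i}$.

By integration by parts, $\Theta_j(v)$ decreases faster than any power of $L|j|+|v|$. Apply Parseval's identity on cubes of side $2\pi$. For every $M'$, the $j$-th term of (5.10) has $L^2(dv)$ norm at most
$$C(1+L|j|)^{-M'}\Big(\sum_k\prod_i|\hat f_i(k+j_i)|^2\Big)^{1/2},\tag{5.11}$$
times a Schwartz seminorm of $\Theta$.

Write $\Gamma=\sum_{S\subset\{1,\dots,q\}}\Gamma_S$, where $\Gamma_S$ is odd in $\mu_i$ for $i\in S$ and even in the other $\mu_i$. The kernel $K_\xi$ of our economy splits accordingly as $\sum_SK_S$. The term $\bar K=K_\emptyset$ does not depend on $\xi$. It is the kernel of the model in $\mathcal M_0$ in which $\sigma$ is replaced by a fresh random sign every month.

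The integrand of $wK_S$ is $\prod_{i\in S}\sigma(u_i,v_i)$ times $w\Gamma_S$ evaluated at $\mu_i=\tau\psi(LJu_i,\vartheta_i)$, with $\vartheta_i=LJv_i$. Treat the $\vartheta_i$ as separate variables, and expand in a Fourier series in them, with indices $l=(l_1,\dots,l_q)$. By Lemma 5.2(c), the coefficients are Schwartz functions of $(v_1,\dots,v_q)$. For every $M'$, each of their seminorms is at most
$$C\tau^{|S|}(1+|l|)^{-M'}e^{-c(|z|^2+|u|^2+|z'|^2)}.$$
Apply (5.10) with $f_i(v)=\sigma(u_i,v)e^{\mathrm iLJl_i\cdot v}$ for $i\in S$, and $f_i(v)=e^{\mathrm iLJl_i\cdot v}$ otherwise. There are two cases.

- Suppose $S$ is neither empty nor full. An index outside $S$ forces a single value of $k$, lying within $|j|$ of $J\mathbb Z^s$. By (5.9), an index in $S$ then contributes at most $C(|j|/J)^M$. Hence $\|wK_S\|\le CJ^{-M}$.
- Suppose $S$ is full. Hölder's inequality bounds the square root in (5.11) by $\prod_i\|\hat\sigma(u_i,\cdot)\|_{\ell^{2q}}$. By (5.9), $E\|wK_S\|^2\le C\Delta^2$.

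In the second case we also need the leading term. Let $\Gamma'=\partial_{\mu_1}\cdots\partial_{\mu_q}\Gamma|_{\mu=0}$. The difference $\Gamma_S-\mu_1\cdots\mu_q\Gamma'$ is odd in each $\mu_i$ and carries an extra factor $\tau$. By the same argument, its contribution has mean squared norm at most $C\tau^2\Delta^2$.

For the term $\mu_1\cdots\mu_q\Gamma'$, apply (5.10) with $\Theta=w\Gamma'$ and $f_i=g(u_i,\cdot)$. The indices $j\ne0$ contribute at most $C\Delta^2/L^2$ in mean squared norm. Therefore
$$K_\xi=\bar K+W(y)\int_{\sum v_i=v}\Gamma'+\rho,\qquad W(y)=\sum_k\prod_i\hat g(u_i,k)\,e^{\mathrm iLk\cdot v},$$
and, for large $J$,
$$E\|w(K_\xi-\bar K)\|^2\le C\Delta^2,\qquad E\|w\rho\|^2\le\big(CL^{-2}+o(1)\big)\Delta^2.\tag{5.12}$$
By Lemma 5.2(b) and (d), the mutual information between the signs and the data satisfies
$$I(\xi;Y_1,\dots,Y_{n-1})\le C+Cn\Delta^2.\tag{5.13}$$

*Step 3: expansion of the oracle forecast.* Fix $\xi$ and the past $Y_{\le n-1}$. Let $f(y)=E[G_{n+1}\mid Y_{\le n-1},Y_n=y]$. Since $|g|\le C\tau$, we have $|f|\le C\tau$. For the same reason,
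$$\bar G(z'):=E[G_{n+1}\mid Z_n=z']=z'_G+O(\tau).$$
The conditional density $\lambda$ of $Z_{n-1}$ is a mixture of laws $\mathcal N(\mu e_G,I/2)$ with $|\mu|\le C\tau$. Hence $|\lambda-\lambda_0|\le C\tau e^{-|z|^2/2}$, where $\lambda_0$ is the $\mathcal N(0,I/2)$ density.

We have $f=H/D$, where
$$D(y)=\iint\lambda K_\xi\,dz\,dz',\qquad H(y)=\iint\lambda K_\xi\,\bar G\,dz\,dz'.$$
Define $\bar D$ and $\bar H$ by replacing $K_\xi$ with $\bar K$, keeping $\lambda$ and $\bar G$. Then
$$f=\frac{\bar H}{\bar D}+\frac{(H-\bar H)-f\,(D-\bar D)}{\bar D}.\tag{5.14}$$
Let $D_0$ be the density of $Y_n$ when $g=0$. On compact sets, $D\ge c$, $\bar D\ge c$ and $\bar D=D_0+O(\tau)$.

Direct differentiation gives $\Gamma'=2z'_G\prod_{i=2}^q(v_i)_G\cdot\Gamma|_{\mu=0}$. Consequently
$$\frac1{D_0(y)}\iint\lambda_0(z)\,z'_G\int_{\sum v_i=v}\Gamma'\;dz\,dz'=E\Big[\prod_{i=2}^q\eta_i\ \Big|\ \sum_{i=1}^q\eta_i=v_G\Big]=:\Pi(v),$$
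where the $\eta_i$ are independent standard normal variables. This is a polynomial in $v_G$ of degree $q-1$, with leading coefficient $q^{1-q}$. Choose a cube $\mathcal V\subset\mathbb R^s$ of side $4\pi$ on which $\Pi\ge1$, and put $\mathcal K=[0,2\pi]^{qr}\times\mathcal V$.

Here $|\bar\zeta|^2\ge2|z'|^2$ and $\kappa\le1/4$. So $e^{-|z|^2/2}(1+|z'|)/w$ is bounded in $L^2(dz\,dz')$, uniformly in $y$. Apply the Cauchy–Schwarz inequality to each error term in (5.14). Uniformly in the past,
$$\big\|f-\bar H/\bar D-\Pi W\big\|_{L^2(\mathcal K)}\le C\tau\|w(K_\xi-\bar K)\|+C\|w\rho\|.\tag{5.15}$$

We remove $\bar H/\bar D$ by differencing. Let $\nabla F(v)=F(v+2\pi e_G/(LJ))-F(v)$. In the integral defining $\bar K$, eliminate $v_q=v-\sum_{i<q}v_i$. For fixed $u$, this shows that
$$\bar H/(\bar D\Pi)=\Phi(v,LJv),$$
where $\Phi(v,\vartheta)$ is $2\pi$-periodic in $\vartheta$ and has uniformly bounded derivatives in $v\in\mathcal V$. A step of $\nabla$ leaves $\vartheta$ unchanged modulo $2\pi$. Hence $\nabla^M(\bar H/(\bar D\Pi))=O(J^{-M})$ on the central cube $\mathcal V_0$ of side $2\pi$.

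*Step 4: a forecast yields an estimator.* Let $\hat G$ be a forecast, and let $\mathcal R$ be its excess risk averaged over $\xi$. Regard $\hat G$ as a function of its last argument $y=Y_n$. Since $D\ge c$ on $\mathcal K$,
$$E\|\hat G-f\|^2_{L^2(\mathcal K)}\le C\mathcal R.$$
Let $V(u,k)$ be the Fourier coefficient of $\nabla^M(\hat G/\Pi)$ on $\mathcal V_0$ at frequency $Lk$. It depends only on $Y_1,\dots,Y_{n-1}$. By (5.12), (5.15) and Bessel's inequality,
$$E\int_{[0,2\pi]^{qr}}\sum_k\Big|V(u,k)-(e^{2\pi\mathrm ik_1/J}-1)^M\prod_i\hat g(u_i,k)\Big|^2du\le C\mathcal R+\big(CL^{-2}+o(1)\big)\Delta^2.$$
Restrict $k$ to the band
$$\mathcal B=\{k:\ J'/(4q)\le k_1\le J'/(2q),\ \ 0\le k_l<J'\text{ for }l\ge2\},$$
which has at least $cJ^s$ elements. On this band, $|e^{2\pi\mathrm ik_1/J}-1|$ and $|T(k_1/J)|$ are bounded below. So is $|\hat\psi_2(k/J)|$, because $2^M\ge2\pi s$.

Restrict each $u_i$ to the central parts of the cells, where $\psi_1\ge1$. Divide by the known factors in (5.8), and average over the $u$ with given cell indices $\mathbf a=(a_1,\dots,a_q)$. We obtain an estimator $\tilde\Xi$ of the array $\Xi(\mathbf a,k)=\prod_i\hat\xi_{a_i}(k)$ such that
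$$E\operatorname{avg}|\tilde\Xi-\Xi|^2\le C\mathcal R/\Delta^2+CL^{-2}+o(1).\tag{5.16}$$
Here "avg" is the average over $\mathbf a\in(\mathbb Z_J^r)^q$ and $k\in\mathcal B$.

*Step 5: this array cannot be estimated.* Use the metric $\mathsf d(\Xi,\Xi')=\operatorname{avg}|\Xi-\Xi'|^{1/q}$. We claim that there is $\eta>0$, independent of $L$ and $J$, such that for every fixed array $\Xi_0$,
$$P\big(\mathsf d(\Xi,\Xi_0)\le\eta\big)\le e^{-\eta N}.\tag{5.17}$$

First, suppose that $\xi$ and $\xi'$ differ in $tN$ places. Parseval's identity gives $\operatorname{avg}|\hat\xi|^2\le C$ and $\operatorname{avg}|\hat\xi-\hat\xi'|^2\le Ct$. Replace the $q$ factors one at a time and use Hölder's inequality. This gives
$$\mathsf d(\Xi,\Xi')\le Ct^{1/(2q)}.\tag{5.18}$$

Second, fix $(\mathbf a,k)$. Independence across distinct cells and Jensen's inequality give $E|\Xi|^2\ge1$. Khintchine's inequality gives $E|\Xi|^4\le C$. A cyclic shift of $b'$ preserves the law of $\xi$ and multiplies $\Xi$ by $e^{2\pi\mathrm iqk_1/J'}\ne1$, so $E\Xi=0$. For an independent copy $\Xi'$ we therefore have $E|\Xi-\Xi'|^2\ge2$, with a bounded fourth moment. Interpolation of moments yields $E\,\mathsf d(\Xi,\Xi')\ge c_1>0$.

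Suppose now that the event in (5.17) has probability greater than $e^{-\eta N}$. A function $F$ of $N$ independent signs that changes by at most one when one sign changes satisfies $P(F\le EF-t)\le e^{-2t^2/N}$ (McDiarmid, 1989). Applied to the Hamming distance from $\xi$ to the event, this bounds the expected distance by $N\sqrt{\eta/2}$. By (5.18),
$$E\,\mathsf d(\Xi,\Xi_0)\le\eta+C\eta^{1/(4q)}.$$
For small $\eta$, the triangle inequality then contradicts $E\,\mathsf d(\Xi,\Xi')\ge c_1$. This proves (5.17).

Apply data processing to the event $\{\mathsf d(\Xi,\tilde\Xi)\le\eta\}$, comparing the joint law of the signs and the data with the product of its marginals. By (5.13) and (5.17),
$$P\big(\mathsf d(\Xi,\tilde\Xi)\le\eta\big)\le\frac{C+Cn\Delta^2+\log2}{\eta N}.$$
Let $J$ be the least multiple of $2^M$ above $C_1n^{1/(2p_*+r+s)}$. For $C_1$ and $n$ large, the right side is at most $1/2$. By Jensen's inequality, the left side of (5.16) is then at least $\eta^{2q}/2$.

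Fix $L$ so large that the term $CL^{-2}$ in (5.16) is at most $\eta^{2q}/4$. For large $n$ we get $\mathcal R\ge c\Delta^2$, and $\Delta^2\asymp n^{-2p_*/(2p_*+r+s)}$. This completes the proof of Theorem 2.1. ∎

### 5.4 Proof of Corollary 2.1

In Step 3 of Section 5.2, average the predictive densities of the next $h$ quarters. By the chain rule, the $t$-th of them has risk $D_t+\dots+D_{t+h-1}$. By (5.6) with $N=n+h$, their average has risk $O(\delta^2)$.

Condition this joint density on the released entries. By the chain rule again, the expected divergence of the conditional density is no larger. The truncation in Step 4 of Section 5.2 gives the point forecast.

Finally, enumerate the triples $(d,p,B)$ with $p$ rational and $B$ an integer. Mix the corresponding laws $\bar P$ with weights $2^{-i}$. For the $i$-th class, this adds only $i\log2$ to (5.6). ∎
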